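# Separating user choice from recommender steering in a preferential attachment network: optimal inference from one snapshot

Claude

*Autonomous unpublished manuscript*

## Abstract

Homophily in an evolving social network can come from users who turn down links to other groups, from a recommender system that offers fewer such links, or from contagion. These sources can produce the same limiting degree distribution and the same frequency of cross-group edges. They differ in a feedback exponent $\lambda$, which measures how strongly a group's present share of the total degree affects its future share.

The main result of this paper is that $\lambda$ can be estimated from the degree sequence of one group in a single snapshot, at the best rate attainable with the whole history. This holds uniformly over a nonparametric class of mechanisms that contains the two-group KPA model of Tian, Zhang and Jiang. After $T$ steps, the minimax error has order $(\log T)^{-1/2}$ for $\lambda<1/2$, $(\log T)^{-1}$ for $\lambda=1/2$, $T^{1/2-\lambda}$ for $1/2<\lambda\le3/4$, and $T^{\lambda-1}$ for $\lambda>3/4$. As applications, we separate user choice from recommender steering, and homophily from contagion.

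## 1. Introduction

"Rich-get-richer" describes the tendency of popular nodes to collect new edges. It is usually modelled by preferential attachment ([3], [7]). "Homophily" describes the excess of edges between similar nodes ([17]). Models with both features are studied in [14], [10] and [2]. Tian, Zhang and Jiang [21] proposed the K-groups preferential attachment (KPA) model and estimated its homophily parameter $\theta$, with the aim of improving recommender systems.

For that aim, a platform also needs to know where the homophily comes from. Suppose that football fans seldom follow opera singers. If the fans reject such recommendations, offering more of them is wasteful. If the feed seldom shows them, offering more may succeed. This is the distinction between choice homophily and induced homophily ([15]), and it is a basic difficulty in evaluating recommender systems ([6]). The approach in [19] addresses it with time-stamped interactions. In [21], an acceptance probability and a steering probability are both introduced, but they enter the network only through $\theta$. Contagion is a third explanation, and it is generically confounded with homophily ([20]).

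Snapshot methods for preferential attachment ([9], [23], [21]) estimate parameters that affect limiting frequencies, such as the degree distribution. They cannot distinguish mechanisms with the same limits. Such mechanisms may still react differently when a group's share of the total degree moves away from equilibrium. The share is a generalized urn process ([12], [13]), and its reaction is summarized by one exponent $\lambda$.

The closest earlier results need the order of events. Bercu and Laulin [5] estimate the corresponding exponent of the elephant random walk, a linear urn, from its complete path. They find information of order $\log T$, $\log^2T$ and a power of $T$ in its three regimes. Ben-Hamou and Velona [4] study a tree parameter that is invisible in the limiting degree distribution. They estimate it consistently from arrival times; without those times, they obtain tests that beat random guessing.

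In this paper, we show that the order of events is not needed. Nodes of large degree tend to be old, so the degree sequence is a noisy record of the past. We construct a transform of the degree sequence whose main term is the Mellin transform of the unobserved path of the share. From it we obtain one estimator of $\lambda$ that is rate optimal in every regime, and whose guarantee is uniform across the transition at $\lambda=1/2$. For the KPA model, this transition is the threshold $q=1/(2-\theta)$ in Theorem 2 of [21].

Section 2 defines the model and two examples. Section 3 gives the asymptotic behavior of the share and the degrees. Section 4 contains the lower bound and the snapshot estimator. Section 5 applies them to the sources of homophily. All proofs are in Section 6.

## 2. Model

There are two groups, and the group of each node is observed. The initial graph $G_0$ is fixed, contains both groups, and has positive degrees with sum $n_0$. Let $N_t=2t+n_0$. Let $D_t$ be the total degree of group 1 in $G_t$, and let $P_t=D_t/N_t$.

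A *pattern* is a triple $(v,k,l)\in\{0,1\}\times\{1,2\}^2$. A *mechanism* $\pi$ assigns a distribution $\pi(P)$ on patterns to each $P\in[0,1]$. To form $G_{t+1}$, draw a pattern from $\pi(P_t)$ and add an edge $(w,u)$ as follows.

- **Vertex-step** ($v=1$): $w$ is a new node of group $k$.
- **Edge-step** ($v=0$): $w$ is an old node of group $k$, chosen proportionally to degree.

In both cases, $u$ is an old node of group $l$, chosen independently and proportionally to degree. Loops and multiple edges are allowed.

In the examples, $q$ is the probability of a vertex-step and $p_1+p_2=1$. We write $P^1=P$ and $P^2=1-P$.

**Example 1 (choice and steering).** With probability $q$, the node $w$ is new and belongs to group $k$ with probability $p_k$. Otherwise it is chosen from the whole network proportionally to degree. The platform then makes recommendations until $w$ accepts one.

- step 1. With probability $\alpha$, a node is recommended from the group of $w$. Otherwise it is recommended from the whole network. Both draws are proportional to degree.
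- step 2. A node from the same group is accepted. A node from the other group is accepted with probability $\gamma_k$, where $k$ is the group of $w$. After a rejection, return to step 1.

Put $\bar\alpha=1-\alpha$ and $u_k=1-P^k$. Summing a geometric series, a node of group $k$ links to the other group with probability
$$x_k(P)=\frac{\bar\alpha\gamma_ku_k}{1-\bar\alpha(1-\gamma_k)u_k}.\tag{1}$$
The case $\gamma_1=\gamma_2=1$ has the law of the KPA model with $\theta=\bar\alpha$. The case $\alpha=0$, $q=1$ belongs to the model of [14] and [10]. The retry rule differs from that of [21], because a recommendation that ignores groups can recur after a rejection.

**Example 2 (homophily and contagion).** For $0\le\eta\le1-\theta$, let
$$\pi(P)(1,k,l)=q\big[\theta p_kP^l+\mathbf 1_{\{k=l\}}\{(1-\theta-\eta)p_k+\eta P^k\}\big],$$
$$\pi(P)(0,k,l)=(1-q)P^k\big[\theta P^l+(1-\theta)\mathbf 1_{\{k=l\}}\big].$$
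With probability $\eta$, a newcomer picks a node by degree and adopts its group, as in [1] and [8]. The KPA model is the case $\eta=0$.

For a general mechanism, let $B=\mathbf 1_{\{v=1,k=1\}}$ and $W=\mathbf 1_{\{k=1\}}+\mathbf 1_{\{l=1\}}$. These are the numbers of nodes and of degrees gained by group 1 in one step. Let $n(P)$ and $2f(P)$ be their means under $\pi(P)$. Fix $0<\varepsilon<1/8$.

**Assumption 1.** The pattern probabilities are twice continuously differentiable, with both derivatives bounded by $1/\varepsilon$.

**Assumption 2.** There is $P^*\in[\varepsilon,1-\varepsilon]$ with $f(P^*)=P^*$, $f'(P^*)\ge0$, and
$$\frac{f(P)-P^*}{P-P^*}\le1-\varepsilon\qquad(P\ne P^*).\tag{2}$$

The *feedback exponent* is $\lambda=f'(P^*)$. To first order, a small permanent bias added to $f$ moves the equilibrium by $1/(1-\lambda)$ times that bias. We also write
$$\beta=\tfrac12-\lambda,\quad \tau=-\beta,\quad r=\frac{n(P^*)}{2P^*},\quad \rho=1-r,\quad b=\lambda-\frac{n'(P^*)}{2r},$$
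$$H=rb\,\big[rb\operatorname{Var}W-2\beta\operatorname{Cov}(B-rW,W)\big].$$
The variance and covariance are taken under $\pi(P^*)$.

**Assumption 3.** We have $r\in[\varepsilon,1-\varepsilon]$, $\operatorname{Var}W\ge\varepsilon$ and $|b|\ge\varepsilon$. If $\lambda<1/2$, then $|H|\ge\varepsilon$.

Assumption 3 says that the fluctuations of the share leave a trace in the degrees of group 1. We verify it for both examples. Let $\mathcal M(\varepsilon)$ be the class of mechanisms satisfying Assumptions 1–3.

Unless stated otherwise, constants and $O_P$ terms depend only on $\varepsilon$ and $G_0$. Throughout, $L=\log T$ and $T$ is large.

## 3. Asymptotic results

Let $\delta_t=P_t-P^*$, $X_t=N_t\delta_t$, and
$$\sigma_t^2=t^{2\lambda-2}\sum_{j=1}^tj^{-2\lambda}\asymp\frac1t\int_0^{\log(et)}e^{-2\beta x}\,dx.\tag{3}$$

**Theorem 1.** *Under Assumptions 1–3:*

*(i) $E\delta_t^2\le C\sigma_t^2$, and $\mathbb P(|\delta_t|>t^{-\varepsilon/2})\le C_mt^{-m}$ for every $m$.*

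*(ii) Along any sequence of mechanisms with $\tau L\to\infty$, both $|X_T|\tau^{1/2}T^{-\lambda}$ and its reciprocal are $O_P(1)$. For a fixed mechanism with $\lambda>1/2$, $X_t/t^\lambda$ converges almost surely to a nonzero limit.*

**Corollary 1.** *The frequencies of the patterns up to time $T$ equal $\pi(P^*)+O_P(\sigma_T)$.*

Let $\mu_t(d)$ be the fraction of $D_t$ carried by nodes of degree $d$. Define
$$\nu(d)=\frac r\rho\,\frac{\Gamma(d)\Gamma(1+1/\rho)}{\Gamma(d+1+1/\rho)},\qquad \mu(d)=d\,\nu(d)\asymp d^{-1/\rho}.$$
Here $\mu$ is a probability distribution. We write $\mu(F)=\sum_d\mu(d)F(d)$, and similarly for $\mu_t$.

**Theorem 2.** *Let $a=(1/\rho-2)_+$, $h(d)=d^{a+\varepsilon/4}$ and $\mathcal E_t=\sum_dh(d)|\mu_t(d)-\mu(d)|$. Under Assumptions 1–3, there is $\kappa>0$ such that*
$$E\sum_d\mu_t(d)\,d^{a+\varepsilon/2}\le C,\qquad E\mathcal E_t\le Ct^{-\kappa}.$$

Thus the limiting edge frequencies and the power law depend only on $\pi(P^*)$. In Example 2, for instance, they do not depend on $\eta$.

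## 4. Parameter estimation

Let $I_T=\sum_{t\le T}\sigma_t^2$ and $R_T=\min(I_T^{1/2},T^{1-\lambda})$. By (3),
$$R_T\asymp\begin{cases}(L/\beta)^{1/2},&\lambda\le\frac12-\frac1L,\\ L,&|\lambda-\frac12|\le\frac1L,\\ T^\tau/\tau,&\frac12+\frac1L\le\lambda\le\frac34,\\ T^{1-\lambda},&\lambda\ge\frac34.\end{cases}$$
In the first three cases $R_T\asymp I_T^{1/2}$. In all cases $\sigma_T\le C/R_T$.

### 4.1. With historical information

The history consists of $G_0$ and the pattern and endpoints of every step up to time $T$.

**Theorem 3.** *(i) Let $\pi\in\mathcal M(\varepsilon)$, and let $\pi'$ be a mechanism whose chi-square divergence satisfies*
$$\chi^2\big(\pi(P)\,\|\,\pi'(P)\big)\le s^2\frac{(P-P^*)^2}{P(1-P)}\qquad(0<P<1).$$
*Then the Kullback–Leibler divergence of the history under $\pi$ from that under $\pi'$ is at most $Cs^2I_T$.*

*(ii) Fix $\pi\in\mathcal M(2\varepsilon)$ for which $(1,1,1)$ and $(1,1,2)$ have positive probability at $P^*$. There are $c=c(\pi)>0$ and $\pi_T\in\mathcal M(\varepsilon)$, with $\pi_T(P^*)=\pi(P^*)$, having the following property. For large $T$, every estimator of $\lambda$ based on the history has error at least $c/R_T$ with probability at least $1/4$, under $\pi$ or under $\pi_T$.*

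Since $I_T=o(T)$, the mechanisms in part (i) have vanishing divergence per edge.

### 4.2. Snapshot

We now observe only the degrees $d_i$ of the nodes of group 1 in $G_T$. Let $V$ be their number and $D$ their sum. Put $\ell=\log D$ and $\hat\rho=1-V/D$. For complex $z$, define the polynomials
$$\phi_z(d)=\prod_{j=1}^{d-1}\Big(1+\frac zj\Big),\qquad\psi_z(d)=\frac{\phi_z(d)-d}{z-1}.$$
For real $z$, the functions $\phi_z$ give the familiar martingales of preferential attachment; see [18]. Set
$$Y(y)=(1-y)\sum_i\psi_{y/\hat\rho}(d_i)-\hat\rho D,\qquad J(y)=\frac{1-y}{y}\,Y(y),\qquad\hat\tau=\frac1{2\ell}\log\frac{J(-\hat\rho)^2}{D\ell}.$$

**If $\hat\tau>0$,** put $y_1=(1-\hat\tau)/2$. Let $\hat\lambda$ be the projection onto $[\frac12,\frac12+2\hat\tau]$ of
$$\frac{y_1J(y_1)+\hat\rho J(-\hat\rho)}{J(y_1)-J(-\hat\rho)}.\tag{4}$$

**If $\hat\tau\le0$,** we use a periodogram. Write $\nabla F(d)=F(d+1)-F(d)$. Let $S(\rho,\omega)$ be the variance under $\mu$ of $\nabla\psi_{(1/2+i\omega)/\rho}$; it is a known function of $\rho$ and $\omega$. For $j=1,2,3$, let
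$$Q_j=\int_{j-1}^j\Big\{\frac{|Y(\frac12+i\omega)|^2}{D\ell}-\hat\rho\,(\tfrac14+\omega^2)S(\hat\rho,\omega)\Big\}d\omega,\qquad A_j(\beta)=\int_{j-1}^j\frac{d\omega}{\beta^2+\omega^2}.$$
The function $\Psi=(A_2-A_3)/(A_1-A_2)$, with $\Psi(0)=0$, is increasing on $[0,1/2]$. Put
$$\hat\lambda=\frac12-\Psi^{-1}\Big(\frac{Q_2-Q_3}{Q_1-Q_2}\Big),\tag{5}$$
after projecting the argument onto $[0,\Psi(1/2)]$.

If a formula is undefined, put $\hat\lambda=1/2$. The estimator has no tuning parameter and does not depend on $\varepsilon$.

**Theorem 4.** *The snapshot estimator satisfies*
$$\lim_{M\to\infty}\ \limsup_{T\to\infty}\ \sup_{\pi\in\mathcal M(\varepsilon)}\mathbb P_\pi\big(R_T|\hat\lambda-\lambda|>M\big)=0.$$

By Theorem 3, this rate cannot be improved even with the history. The proof uses only the law of $(B,W)$. It therefore also applies to $K$ groups whenever that law depends only on $P_t$, as it does in the KPA model.

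## 5. The sources of homophily

Let $\bar x$ be the probability of a cross-group edge under $\pi(P^*)$. In both examples, the snapshot estimates $q$, $p_k$, $P^*$ and $\bar x$ by the corresponding proportions.

In Example 1, evaluate $x_k$, $u_k$ and $a_k=qp_k+(1-q)P^k$ at $P^*$. Then
$$a_1x_1=\tfrac12\bar x-q(P^*-p_1),\qquad a_2x_2=\tfrac12\bar x+q(P^*-p_1),\qquad\gamma_k=\frac{x_k(1-\bar\alpha u_k)}{\bar\alpha u_k(1-x_k)}.\tag{6}$$
Every $\bar\alpha\in[\max_kx_k/u_k,\,1]$ is thus compatible with the same $\pi(P^*)$. The feedback exponent distinguishes these values:
$$\lambda=(1-q)\Big(1-\frac{x_1+x_2}2\Big)+\frac12\sum_{k=1}^2\frac{a_kx_k(1-x_k)}{u_k(1-\bar\alpha u_k)}.\tag{7}$$
For instance, take $q=1$, $p_1=1/2$ and $x_1=x_2=1/4$. Pure choice gives $\lambda=3/8$, while pure steering gives $\lambda=1/4$.

Compute $\hat\lambda$ from a group whose share of degrees does not exceed its share of nodes. Substitute the estimated proportions in (6) and (7). Choose $\hat\alpha\in[0,1]$ to make (7) closest to $\hat\lambda$, and obtain $\hat\gamma_k$ from (6).

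**Theorem 5.** *Consider Example 1 with $q,p_k,\gamma_k,\bar\alpha\ge\varepsilon$, and suppose that (2) holds at a fixed point $P^*$ of $f$. Uniformly over these parameters,*
$$|\hat\alpha-\alpha|+|\hat\gamma_1-\gamma_1|+|\hat\gamma_2-\gamma_2|=O_P(1/R_T).$$
*If $\alpha>0$ or $\max_k\gamma_k<1$, the two-point lower bound of Theorem 3(ii) holds for $\alpha$ within Example 1, with $I_T^{1/2}$ in place of $R_T$. Condition (2) holds with constant $\varepsilon_0/2$ whenever $\varepsilon_0=q\min_kp_k-(1-q)/4>0$.*

In Example 2, $P^*=p_1$ and $\lambda=1-q(2-\theta)/2+q\eta$. With $\hat{\bar x}$ the observed fraction of cross-group edges, put
$$\hat\theta=\frac{\hat{\bar x}}{2P_T(1-P_T)},\qquad\hat\eta=\frac{\hat\lambda-1}{\hat q}+1-\frac{\hat\theta}2.$$

**Theorem 6.** *Uniformly over Example 2 with $q,p_k,\theta\ge\varepsilon$, we have $\hat\eta-\eta=O_P(1/R_T)$. If $\theta<1$, the two-point lower bound holds for $\eta$ within Example 2, with $I_T^{1/2}$ in place of $R_T$.*

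The rates in Theorems 5 and 6 are therefore optimal when $\lambda\le3/4$. For $\lambda>3/4$, Theorem 4 is optimal over $\mathcal M(\varepsilon)$, but we do not determine the optimal snapshot rate inside these two parametric families. All the results require a mechanism that does not change over time.

## 6. Proofs

Let $\mathcal F_t$ be the history up to time $t$. We use three standard facts.

- A square-integrable martingale array is asymptotically standard normal if its conditional variances sum to $1+o_P(1)$ and the conditional Lindeberg condition holds ([11], Corollary 3.1).
- A martingale is $O_P(c_T)$ if its predictable quadratic variation is $O_P(c_T^2)$ ([16]).
- For martingale differences $\Delta_t$ and $1\le s\le2$, $E|\sum\Delta_t|^s\le2\sum E|\Delta_t|^s$ ([22]).

Direct calculation gives $\psi_z(1)=0$ and
$$\nabla\phi_z=\frac{z\phi_z}d,\qquad\nabla^2\phi_z=\frac{z(z-1)\phi_z}{d(d+1)},\qquad\nabla\psi_z=1+\frac{z\psi_z}d.\tag{8}$$
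In one step, a sum $\sum_iF(d_i)$ over group 1 increases by
$$BF(1)+\sum_e\nabla F(d_e)+\text{loop term}.\tag{9}$$
Here $e$ runs over the $W-B$ old endpoints in group 1. Given the pattern, their degrees are independent with law $\mu_t$. The loop term equals $\nabla^2F(d_i)$ if both endpoints are node $i$, an event of probability at most $(d_i/D_t)^2$.

The mean of $W-B$ is $\bar n(P)=2f(P)-n(P)$, and $|\bar n(P_t)-2\rho P_t|\le C|\delta_t|$.

**Proof of Theorem 1.** Let $\lambda_t=(f(P_t)-P^*)/\delta_t$, with $\lambda_t=\lambda$ if $\delta_t=0$. Then $\lambda_t\le1-\varepsilon$, $|\lambda_t-\lambda|\le C|\delta_t|$, and
$$X_{t+1}=(1+2\lambda_t/N_t)X_t+\xi_{t+1},\tag{10}$$
where $\xi_{t+1}=W-2f(P_t)$ is a bounded martingale difference. Since $|X_{t+1}-X_t|\le2$,
$$E[X_{t+1}^{2m}\mid\mathcal F_t]\le(1+4m\lambda_t/N_t)X_t^{2m}+C_m(1+X_t^{2m-2}).$$
Induction on $m$ gives $EX_t^{2m}\le C_mt^{2m(1-\varepsilon)}$. Markov's inequality proves the tail bound.

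Call $\{|\delta_t|\le t^{-\varepsilon/2}\}$ the *good event*. On it, $D_t\asymp t$. The variables to which we apply this event are bounded by fixed powers of $t$, so its complement contributes $O(t^{-2})$ to their expectations. In particular,
$$EX_{t+1}^2\le(1+2\lambda/t+Ct^{-1-\varepsilon/2})EX_t^2+C.$$
Iteration proves (i), and also the upper bound in (ii).

For the lower bound, let $c_T\to0$. Choose $t_1\to\infty$ with $t_1\le\sqrt T$ and $c_T\sqrt{t_1}\to0$. Put $\Pi_t=\prod_{j=t_1}^{t-1}(1+2\lambda_j/N_j)$, which is predictable. Then
$$X_T/\Pi_T=X_{t_1}+\sum_{t_1<t\le T}\xi_t/\Pi_t.$$
With probability tending to one, all good events from $t_1$ onward occur. On that event, uniformly in $t$, we have $\Pi_t=(t/t_1)^\lambda(1+o(1))$, and the conditional variance of $\xi_t$ is $\operatorname{Var}W+o(1)$.

The predictable variation of the sum is therefore $s_T^2(1+o(1))$, where
$$s_T^2=\operatorname{Var}W\sum_{t_1<t\le T}(t_1/t)^{2\lambda}\asymp t_1/\tau\to\infty.$$
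The increments are bounded on the same event. Apply the central limit theorem under the conditional law given $\mathcal F_{t_1}$. It shows that the sum lies in any $\mathcal F_{t_1}$-measurable interval of length $o(s_T)$ with probability tending to zero.

The event $|X_T|\le c_TT^\lambda\tau^{-1/2}$ confines the sum to such an interval, of length $O(c_Tt_1^\tau s_T)$. This proves the lower bound.

Finally, fix a mechanism with $\lambda>1/2$ and a large $t_1$. Almost surely $\Pi_t/t^\lambda$ has a positive limit and $\sum_t\Pi_t^{-2}<\infty$. Hence $X_t/\Pi_t$ converges. Its limit is nonzero by the lower bound. ∎

**Proof of Corollary 1.** The count of a pattern is $T\pi(P^*)$, plus a martingale with bounded increments, plus $O(\sum_{t<T}|\delta_t|)$. By (3), $\sum_{t\le T}\sigma_t\le CT\sigma_T$ and $\sqrt T\le CT\sigma_T$. ∎

**Proof of Theorem 2.** Take $z=1+a+\varepsilon/2$, so that $z\rho\le1-c$. Let $\Phi_t=\sum_i\phi_z(d_i(t))$, and note that $\phi_z(d)\asymp d^z$. By (8) and (9),
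$$E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le1+\big(z\bar n(P_t)/D_t+C/D_t^2\big)\Phi_t.$$
On the good event, the bracket is at most $z\rho/t+Ct^{-1-\varepsilon/2}$. Thus $E\Phi_t\le Ct$, which proves the first claim. The same moment of $\mu$ is bounded, since $\mu(d)\asymp d^{-1/\rho}$.

Let $e_t(d)$ be the number of nodes of degree $d$ in group 1, minus $\nu(d)P^*N_t$. We have
$$(1+\rho d)\nu(d)=\rho(d-1)\nu(d-1)+r\mathbf 1_{\{d=1\}}.\tag{11}$$
Together with (9), this gives
$$e_{t+1}(d)=\Big(1-\frac{2\rho d}{N_t}\Big)e_t(d)+\frac{2\rho(d-1)}{N_t}e_t(d-1)+\Delta_{t+1}(d)+O\Big(|\delta_t|+\frac d{D_t}\Big).$$
Here $\Delta_{t+1}$ is a martingale difference with bounded $\ell^1$ norm.

On the coordinates $d\le d_0$, the deterministic linear map is an $\ell^1$ contraction for $t\ge d_0$. Iterating from time $d_0$, and using $E|\delta_t|\le Ct^{-\varepsilon}$, we obtain
$$E\sum_{d\le d_0}|e_t(d)|\le C\big(d_0\sqrt t+d_0t^{1-\varepsilon}+d_0^2\log t\big)\le Cd_0^2t^{1-\varepsilon}.$$
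Now $\mu_t(d)-\mu(d)=d\{e_t(d)-\nu(d)X_t\}/D_t$. Bounding the degrees above $d_0$ by the first claim gives
$$E\mathcal E_t\le C\big(d_0^Ct^{-\varepsilon}+d_0^{-\varepsilon/4}\big).$$
Take $d_0$ to be a sufficiently small power of $t$. ∎

**Proof of Theorem 3.** Given the pattern, the endpoints have the same law under both mechanisms. By the chain rule, the divergence is at most
$$s^2\sum_{t<T}E\frac{\delta_t^2}{P_t(1-P_t)}.$$
Both $P_t$ and $1-P_t$ are at least $1/N_t$. Theorem 1(i) bounds the term with index $t\ge1$ by $C\sigma_t^2$, which proves (i).

For (ii), fix a smooth function $\varphi$, supported on $[-1,1]$, with $\varphi(0)=1$ and $0\le\varphi\le1$. Form $\pi_T$ by moving the signed mass
$$s(P-P^*)\,\varphi\big((P-P^*)/\Delta\big),\qquad s>0,$$
from $(1,1,2)$ to $(1,1,1)$. This preserves $\pi(P^*)$ and $n$, and increases $\lambda$ by $s/2$. First derivatives change by $O(s)$ and second derivatives by $O(s/\Delta)$. Thus $\pi_T\in\mathcal M(\varepsilon)$ when $\Delta$ and $s/\Delta$ are small.

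If $\lambda\le3/4$, fix $\Delta$ and take $s=cI_T^{-1/2}$. For small $c$, part (i) and Pinsker's inequality bound the total variation distance between the histories by $1/2$.

If $\lambda>3/4$, Theorem 1(ii) gives $t_1$ and $c_1>0$ such that, with probability at least $3/4$, $|\delta_t|>c_1t^{\lambda-1}$ for all $t\ge t_1$. Take $\Delta=c_1T^{\lambda-1}$ and $s=c\Delta$. On that event, the mechanisms agree at every state visited between $t_1$ and $T$. Coupling step by step bounds the distance by $1/4+t_1s\Delta\le1/2$.

In either case, any estimator has error at least $s/4$ with probability at least $1/4$ under one of the two laws. ∎

To prove Theorem 4, we first use the true $\rho$. Define
$$U_t(y)=(1-y)\sum_i\psi_{y/\rho}(d_i(t))-\rho D_t.$$
Let $\tilde\xi_t(y)$ be the value of $(1-y)\sum_e\nabla\psi_{y/\rho}(d_e)-\rho W$ at step $t$, minus its conditional mean. Put
$$\zeta_t(y)=(y-\lambda)\tilde\xi_t(y)+rb\,\xi_t.$$

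We use the following scale and domain:

- If $\tau<1/10$, let $\bar\sigma_t=t^{\tau_+-1/2}\log^2(et)$ and $\mathcal D=\{|y|\le4,\ \operatorname{Re}y\le\frac12+\frac1L\}$.
- If $\tau\ge1/10$, let $\bar\sigma_t=t^{\lambda-1}$ and $\mathcal D=\{|y|\le4,\ \operatorname{Re}y\le0.475\}$.

**Lemma 1.** *For $y\in\mathcal D$ and $1\le t\le T$, we have $E|\tilde\xi_t(y)|^2\le C$ and $\|U_t(y)\|_2\le Ct\bar\sigma_t$. Moreover,*
$$U_T(y)=\sum_{t=1}^T(T/t)^y\{2rb\,\delta_{t-1}+\tilde\xi_t(y)\}+\mathcal R_1(y),\tag{12}$$
$$(\lambda-y)U_T(y)=rbX_T-\sum_{t=1}^T(T/t)^y\zeta_t(y)+\mathcal R_2(y).\tag{13}$$
*For each deterministic probability measure $\varpi$ on $\mathcal D$,*
$$E\|\mathcal R_j\|_{L^2(\varpi)}\le C(\sqrt T+T^{2\tau}),\qquad j=1,2.$$

**Proof of Lemma 1.** Put $z=y/\rho$. The product formula gives $|\phi_z(d)|\le Cd^{\operatorname{Re}z}$ on compact sets. Cauchy's estimate, with radius $1/\log(ed)$, shows that each derivative in $z$ costs at most a factor $C\log(ed)$.

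Since $\psi_z$ is the average of $\partial_z\phi$ along the segment from $1$ to $z$, (8) gives
$$|\nabla\psi_z(d)|^2+|\partial_z\nabla\psi_z(d)|^2+d^2|\nabla^2\psi_z(d)|^2\le Ch(d),\qquad d\le N_T.\tag{14}$$
The bound on $\tilde\xi_t$ follows from Theorem 2.

Apart from the loop term, the conditional mean of $U_{t+1}-U_t$ is
$$(1-y)\bar n\Big(1+\frac z{D_t}\sum_i\psi_z(d_i)\Big)-2\rho f=\frac{z\bar n}{D_t}U_t+2rf-n,$$
with $\bar n,f,n$ evaluated at $P_t$. Taylor's formula gives $2rf(P_t)-n(P_t)=2rb\delta_t+O(\delta_t^2)$. Consequently,
$$U_{t+1}=(1+2y/N_t)U_t+2rb\delta_t+\tilde\xi_{t+1}+\epsilon_{t+1},\tag{15}$$
where
$$|\epsilon_{t+1}|\le C\big(\delta_t^2+|\delta_t||U_t|/D_t+\Lambda_{t+1}\big).$$
Here $\Lambda_{t+1}=\sqrt{h(d_i)}/d_i$ if a loop is added at node $i$ of group 1, and is zero otherwise. Its first two conditional moments are at most $\mu_t(h)/D_t$. Hence $E\Lambda_{t+1}+E\Lambda_{t+1}^2\le C/t$.

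For $1\le j\le t\le T$,
$$\prod_{m=j}^{t-1}(1+2y/N_m)=(t/j)^y\{1+O(1/j)\},\tag{16}$$
and the modulus is at most $C(t/j)^{1/2}$. Solve (15), using the good event for the term $\delta_jU_j/D_j$. This gives
$$\frac{\|U_t\|_2}{\sqrt t}\le C\Big\{\log(et)+\sum_{1\le j<t}\frac{\sigma_j}{\sqrt j}+\sum_{1\le j<t}j^{-1-\varepsilon/2}\frac{\|U_j\|_2}{\sqrt j}\Big\}.$$
Gronwall's inequality and (3) prove $\|U_t\|_2\le Ct\bar\sigma_t$. By Cauchy–Schwarz, it follows that $E\|\epsilon_{t+1}\|_{L^2(\varpi)}\le C\bar\sigma_t^2$.

For the specified domains,
$$\sum_{t\le T}\sup_{y\in\mathcal D}(T/t)^{\operatorname{Re}y}\bar\sigma_t^2\le C(\sqrt T+T^{2\tau}).$$
The initial value and the factors $O(1/j)$ in (16) contribute $O(\sqrt T)$. This proves (12).

Finally, let $Z_t=(y-\lambda)U_t+rbX_t$. Equations (10) and (15) give
$$Z_{t+1}=(1+2y/N_t)Z_t+\zeta_{t+1}+(y-\lambda)\epsilon_{t+1}+O(\delta_t^2).$$
Solving this recursion in the same way proves (13). ∎

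We next account for the estimation of $\rho$. Since $\psi_0(d)=d-1$, we have $\hat\rho-\rho=U_T(0)/D$. With $z=y/\hat\rho$ and $y'=\rho z$, the definitions give the exact identity
$$Y(y)=U_T(y')-\frac{U_T(0)}{1-y'}\Big(1+\frac{zU_T(y')}D\Big).\tag{17}$$

**Lemma 2.** *Along any sequence with $\tau L$ bounded above, $\hat\rho-\rho=O_P(\sigma_T)$ and*
$$|J(-\hat\rho)|+\sup_{0\le\omega\le3}\big|Y(\tfrac12+i\omega)-U_T(\tfrac12+i\omega)\big|=O_P(T\sigma_T).$$

**Proof of Lemma 2.** By (12), $U_T(0)$ and $U_T(-\rho)$ are $O_P(T\sigma_T)$. This proves the claim for $\hat\rho$ and, by (17), the claim for $J$.

Apply Cauchy's formula on the contour at distance $1/L$ from $\{\frac12+i\omega:0\le\omega\le3\}$. By Lemma 1, $U_T$ and its derivative are uniformly $O_P(\sqrt TL^4)$ within distance $1/(2L)$ of that segment. Since $y'-y=O_P(\sqrt{L/T})$, we get $U_T(y')-U_T(y)=O_P(L^5)$. Substitute in (17). ∎

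**Lemma 3.** *Along any sequence with $\beta L\to\infty$,*
$$Q_j=\frac{\operatorname{Var}(B-rW)+HA_j(\beta)}{2P^*}+O_P\Big(\frac{A_j(\beta)}{\sqrt{\beta L}}\Big),\qquad j=1,2,3.$$

**Proof of Lemma 3.** Fix $j$, and let $\|\cdot\|$ denote the norm in $L^2([j-1,j],d\omega)$. Put
$$y=\tfrac12+i\omega,\qquad g(\omega)=\frac1{\beta+i\omega},\qquad M_t(\omega)=g(\omega)\sum_{s\le t}s^{-y}\zeta_s(y).$$
Write $A=A_j(\beta)=\|g\|^2$. We have $|g|\ge c$, $\int|g|^4\le CA^2/\beta$, and $E\|M_T\|^2\le CAL$.

Use (13) with $\varpi$ proportional to $|g|^2d\omega$. Together with Lemma 2 and $T\sigma_T^2\le C/\beta$, it gives $\|T^{-y}Y-M_T\|^2=O_P(A/\beta)$. Therefore
$$\|Y\|^2/T=\|M_T\|^2+O_P(A\sqrt{L/\beta}).\tag{18}$$
Now expand
$$\|M_T\|^2=\sum_t\frac{\|g\zeta_t\|^2}t+2\operatorname{Re}\sum_tt^{-1/2}\int t^{-i\omega}g\zeta_t\overline{M_{t-1}}\,d\omega.\tag{19}$$

Let $\Theta_t=\sup_\omega(|\zeta_t|+|\partial_\omega\zeta_t|)^2$. By (14),
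$$\Theta_t\le C\Big\{\mu_{t-1}(h)+\sum_eh(d_e)\Big\}.$$
Theorem 2 gives $E[\Theta_t\mid\mathcal F_{t-1}]\le C(1+\mathcal E_{t-1})$ and $E\Theta_t^{1+c}\le C$ for some $c>0$.

*The first sum in (19).* Suppose first that the pattern has law $\pi(P^*)$ and the old degrees have law $\mu$. Multiplying (11) by $\psi_z$ and summing gives $\sum_d\nu(d)\psi_z(d)=\rho\,\mu(\nabla\psi_z)$. By (8), $\mu(\nabla\psi_z)=1/(1-y)$. Thus $g\zeta_t$ is the centered version of
$$(1-y)\sum_e\Big\{\nabla\psi_z(d_e)-\frac1{1-y}\Big\}-(B-rW)+rb\,gW.$$
The first term has mean zero given the pattern. Since $\operatorname{Re}g=\beta|g|^2$, the variance is
$$\mathcal V(\omega)=2\rho P^*(\tfrac14+\omega^2)S(\rho,\omega)+\operatorname{Var}(B-rW)+H|g|^2.$$

Under the actual conditional law, the variance differs from $\mathcal V$ by $O\{|g|^2(|\delta_{t-1}|+\mathcal E_{t-1})\}$. This follows from Assumption 1, (14), and
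$$\sum_d\sqrt{h(d)}\,|\mu_t(d)-\mu(d)|\le\min(\mathcal E_t,\sqrt{2\mathcal E_t}).$$
These errors are summable in mean against $1/t$.

After conditional centering, the first sum in (19) has $(1+c)$th moment at most $CA^{1+c}\sum_tt^{-1-c}$. The uncentered sum therefore equals $L\int\mathcal V\,d\omega+O_P(A)$.

*The second sum in (19).* This is a martingale. Let $m$ be Lebesgue measure on $[j-1,j]$ plus a unit mass at $j-1$. Integration by parts gives, for any integrable $F$,
$$\Big|\int\zeta_tF\,d\omega\Big|\le\Theta_t^{1/2}\int\Big|\int_x^jF\,d\omega\Big|\,m(dx).\tag{20}$$
The predictable variation is thus at most $C\sum_tt^{-1}(1+\mathcal E_{t-1})\mathcal I_t^2$, where
$$\mathcal I_t=\int\Big|\int_x^jt^{-i\omega}g\overline{M_{t-1}}\,d\omega\Big|\,m(dx).$$
Expand $M_{t-1}$, use orthogonality of its increments, and apply (20) again. We obtain
$$E\mathcal I_t^2\le C\sup_x\sum_{s<t}\frac1s\,|K_x(\log(s/t))|^2,\qquad K_x(u)=\int_x^je^{i\omega u}|g|^2d\omega.$$

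Each unit interval of values of $\log s$ carries bounded weight $\sum1/s$. On that interval, $\sup|K_x|^2\le C\int(|K_x|^2+|K_x'|^2)$. Plancherel's identity now gives
$$E\mathcal I_t^2\le C\int|g|^4\le CA^2/\beta.$$
Also $\mathcal I_t^2\le CA\|M_{t-1}\|^2$. Doob's inequality and Theorem 2 give
$$\sum_tt^{-1}\mathcal E_{t-1}\mathcal I_t^2\le CA\max_{t\le T}\|M_t\|^2\sum_t\frac{\mathcal E_{t-1}}t=O_P(A^2L).$$
Hence the second sum in (19) is $O_P(A\sqrt{L/\beta})$.

Combine these estimates with (18), and use $D\ell=2P^*TL\{1+O_P(1/L)\}$. The series defining $S(\rho,\omega)$ and its derivative in $\rho$ converge locally uniformly. Replacing $\rho$ by $\hat\rho$ in the subtracted term therefore costs $O_P(\sigma_T)$. ∎

**Proof of Theorem 4.** We first show that $c\le\Psi'\le C$ on $[0,1/2]$. The numerator and denominator of $\Psi$ are the integrals over $[1,2]$ and $[0,1]$, respectively, of
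$$k_\beta(\omega)=\frac{2\omega+1}{(\beta^2+\omega^2)(\beta^2+(\omega+1)^2)}.$$
For $\beta>0$, $\partial_\beta\log k_\beta(\omega)$ is strictly increasing in $\omega\geq0$, so $\Psi'>0$. Since $\beta A_1=\pi/2-\arctan\beta$, the function $\Psi$ is smooth at zero, with $\Psi'(0)=2/(3\pi)$. Compactness proves the claim.

It suffices to prove $R_T(\hat\lambda-\lambda)=O_P(1)$ along every sequence in $\mathcal M(\varepsilon)$. Passing to subsequences leaves three cases.

*Case 1: $\beta L\to\infty$.* Lemma 2 gives $J(-\hat\rho)^2/(D\ell)=O_P(1/(\beta L))$. Thus (5) is used with probability tending to one.

We have $|H|\ge\varepsilon$, $A_1-A_2\asymp1/\beta$ and $A_2-A_3\asymp1$. By Lemma 3,
$$\frac{Q_2-Q_3}{Q_1-Q_2}=\Psi(\beta)\big\{1+O_P((\beta L)^{-1/2})\big\}.$$
Therefore $\hat\lambda-\lambda=O_P(\sqrt{\beta/L})$.

*Case 2: $|\beta|L$ is bounded.* Constants may now depend on that bound. Lemma 2 gives $\hat\tau_+=O_P(1/L)$. If (4) is used, the projection already gives the required error.

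For (5), Lemma 2 and (13) give $Q_2,Q_3=O_P(1)$. It remains to bound $Q_1$ below. Put $k_t=\int_0^{1/L}\cos(\omega\log t)\,d\omega$, so $k_t\asymp1/L$ for $t\le T$. By (12) and Lemma 2, with $y=\frac12+i\omega$,
$$\operatorname{Re}\int_0^{1/L}T^{-y}Y(y)\,d\omega=2rb\sum_{t\le T}t^{-1/2}k_t\delta_{t-1}+O_P(L^{-1/2}).$$
Solve (10) with $\lambda_t=\lambda+O(|\delta_t|)$. The sum on the right becomes $\sum_{s<T}w_s\xi_s+O_P(1)$, with deterministic weights
$$w_s\asymp s^{-1/2}L^{-1}\sum_{s<t\le T}t^{-1}.$$
The nonlinear terms contribute $O_P(1)$ because $\sum_{s\le T}s^{-1/2}\sigma_s^2\le C$.

The weights are bounded and $\sum w_s^2\asymp L$. The central limit theorem shows that this sum has exact order $\sqrt L$ in probability. By Cauchy–Schwarz,
$$\int_0^{1/L}|Y|^2d\omega\ge TL\,\Big|\int_0^{1/L}T^{-y}Y\,d\omega\Big|^2.$$
Hence $Q_1$ is positive with probability tending to one, and $L/Q_1=O_P(1)$. The ratio in (5) is $O_P(1/L)$, as required.

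*Case 3: $\tau L\to\infty$.* Put $e_T=T^{-\tau}+T^{\lambda-1}$. On the circle with center $\frac12-\frac\tau2$ and radius $\tau/4$,
$$E\Big|\sum_t(T/t)^y\zeta_t(y)\Big|^2\le C\sum_t(T/t)^{1-\tau/2}\le CT/\tau.$$
Apply (13), with $\varpi$ uniform on this circle, and then Cauchy's formula. Dividing by $X_T$ and using Theorem 1(ii), we obtain
$$U_T(y)=\frac{rbX_T}{\lambda-y}\{1+O_P(e_T)\}\tag{21}$$
uniformly on the concentric disc of radius $\tau/8$. Equation (13) also gives (21) directly at $y=0$ and $y=-\rho$.

In particular, $\hat\rho-\rho=O_P(T^{\lambda-1}\tau^{-1/2})=O_P(\tau e_T)$. The last bound follows by considering $\tau\le1/8$ and $\tau>1/8$ separately.

Substitute (21) in (17), and use
$$\frac1{\lambda-y'}-\frac1{\lambda(1-y')}=\frac{y'(1-\lambda)}{\lambda(\lambda-y')(1-y')}.$$
For $y=-\hat\rho$, and uniformly for $y'$ in the smaller disc, this gives
$$J(y)=\frac{K_T}{\lambda-y}\{1+O_P(e_T)\},\qquad K_T=\frac{rb(1-\lambda)}\lambda X_T.\tag{22}$$
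We could replace $y'$ by $y$ because $|y-y'|=O_P(\tau e_T)$ and $|\lambda-y'|\ge\tau$.

At $y=-\hat\rho$, equation (22) and Theorem 1(ii) give
$$\hat\tau=\frac{2\tau L-\log(\tau L)+O_P(1)}{2\ell}=\tau\{1+o_P(1)\}.$$
So, with probability tending to one, (4) is used, $\lambda$ lies in its projection interval, and (22) applies at $y_1$. The difference between (4) and $\lambda$ is
$$\frac{(\lambda+\hat\rho)J(-\hat\rho)-(\lambda-y_1)J(y_1)}{J(y_1)-J(-\hat\rho)}.$$
The numerator is $K_TO_P(e_T)$, and the denominator has exact order $K_T/\tau$. The error is $O_P(\tau e_T)=O_P(1/R_T)$. ∎

For the applications, let $x_1$ be the equilibrium probability that a newcomer of group 1 links to group 2. We have $EW^2=4P^*-\bar x$ and $E(BW)=2rP^*(2-x_1)$. Consequently,
$$\operatorname{Var}W=4P^*(1-P^*)-\bar x,\qquad\operatorname{Cov}(B-rW,W)=r(\bar x-2P^*x_1).\tag{23}$$

**Proof of Theorem 5.** In Example 1,
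$$2\{f(P)-P\}=2q(p_1-P)+a_2x_2-a_1x_1,\qquad\bar x=a_1x_1+a_2x_2.$$
These identities and (1) prove (6). Also
$$\frac{dx_k}{du_k}=\frac{x_k(1-x_k)}{u_k(1-\bar\alpha u_k)},$$
which proves (7).

The denominators in (1) are at least $\varepsilon$, so the required derivatives are bounded. Each group has equilibrium share at least $qp_k/2$, and $cu_k\le x_k\le u_k$. It follows that $\lambda,r,\rho$ and $\operatorname{Var}W$ are bounded below. Since $n$ is constant, $b=\lambda$. By (6) and (23),
$$\operatorname{Cov}(B-rW,W)=2rq(P^*-p_1)(1-x_1).$$
Hence, for $\lambda<1/2$, $H$ is bounded below whenever $P^*-p_1$ is at most a small positive constant.

At least one group therefore satisfies Assumption 3 with a smaller $\varepsilon$. By Theorem 1 and Corollary 1, whose proofs do not use the condition on $H$, the selected group does so with probability tending to one. Both groups have the same $\lambda$.

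Theorem 4 gives $\hat\lambda-\lambda=O_P(1/R_T)$. The estimated proportions have error $O_P(\sigma_T)=O_P(1/R_T)$. The right side of (7) is Lipschitz in these proportions, and its derivative in $\bar\alpha$ is bounded below. Equations (6) and (7) now prove the upper bound.

For the lower bound, the interval $[\max_kx_k/u_k,1]$ has positive length under the stated condition. Move $\bar\alpha$ by $s$ within it, choosing $\gamma_k$ by (6). The function $x_k(P)$ changes by $O(s|P-P^*|)$, while $x_k(1-x_k)\ge cP(1-P)$. Theorem 3(i) applies with a constant multiple of $s$. Take $s=cI_T^{-1/2}$ and use Pinsker's inequality.

It remains to check the sufficient condition for (2). Write
$$\frac{2\{f(P)-P\}}{P(1-P)}=F_1(P)-F_2(1-P),\qquad F_k(t)=\frac{2qp_k}t-\Big(\frac{qp_k}t+1-q\Big)m_k(t),$$
where $m_k(t)=\bar\alpha\gamma_k/\{1-\bar\alpha(1-\gamma_k)(1-t)\}$. We have $0\le m_k\le1$ and $0\le-tm_k'\le m_k(1-m_k)$. Therefore
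$$t^2F_k'(t)\le-qp_k(2-2m_k+m_k^2)+(1-q)/4\le-\varepsilon_0.$$
Thus $F_1(P)-F_2(1-P)$ decreases from $+\infty$ to $-\infty$ and has a unique zero $P^*$. Integrating the derivative bound from $P^*$ gives
$$\frac{f(P)-P}{P-P^*}\le-\frac{\varepsilon_0}2\Big(\frac{1-P}{P^*}+\frac P{1-P^*}\Big)\le-\frac{\varepsilon_0}2.\qquad∎$$

**Proof of Theorem 6.** In Example 2,
$$f(P)=p_1+\lambda(P-p_1),\qquad n(P)=q\{p_1+\eta(P-p_1)\}.$$
Thus $r=q/2$, $0\le\lambda\le1-q\theta/2$, and $b=\lambda-\eta\ge\theta/2$. Also $\bar x=2\theta p_1p_2$ and $x_1=\theta p_2$. By (23), the covariance in $H$ vanishes and $\operatorname{Var}W\ge2p_1p_2$.

Assumptions 1–3 hold with a smaller $\varepsilon$. Theorem 4 and Corollary 1 give the upper bound.

Changing $\eta$ by $s$ changes only the patterns $(1,k,k)$, each by $qs(P^k-p_k)$. Their probabilities are at least $q\theta p_kP^k$. Theorem 3(i), with $s=cI_T^{-1/2}$, gives the lower bound. ∎

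## References

[1] T. Antunović, E. Mossel and M. Z. Rácz, Coexistence in preferential attachment networks, *Combin. Probab. Comput.* 25 (2016).

[2] C. Avin, H. Daltrophe, B. Keller, Z. Lotker, C. Mathieu, D. Peleg and Y.-A. Pignolet, Mixed preferential attachment model: homophily and minorities in social networks, *Physica A* 555 (2020).

[3] A.-L. Barabási and R. Albert, Emergence of scaling in random networks, *Science* 286 (1999).

[4] A. Ben-Hamou and V. Velona, Inference in balanced community modulated recursive trees, arXiv:2305.15206.

[5] B. Bercu and L. Laulin, How to estimate the memory of the elephant random walk, arXiv:2112.10405.

[6] A. J. B. Chaney, B. M. Stewart and B. E. Engelhardt, How algorithmic confounding in recommendation systems increases homogeneity and decreases utility, arXiv:1710.11214.

[7] F. Chung and L. Lu, *Complex Graphs and Networks*, American Mathematical Society, 2006.

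[8] C. Desmarais, C. Holmgren and S. Wagner, Broadcasting induced colourings of random recursive trees and preferential attachment trees, arXiv:2110.15050.

[9] F. Gao and A. van der Vaart, On the asymptotic normality of estimating the affine preferential attachment network models with random initial degrees, *Stochastic Process. Appl.* 127 (2017).

[10] B. Hajek and S. Sankagiri, Community recovery in a preferential attachment graph, arXiv:1801.06818.

[11] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[12] B. M. Hill, D. Lane and W. Sudderth, A strong law for some generalized urn processes, *Ann. Probab.* 8 (1980).

[13] S. Janson, Functional limit theorems for multitype branching processes and generalized Pólya urns, *Stochastic Process. Appl.* 110 (2004).

[14] J. Jordan, Geometric preferential attachment in non-uniform metric spaces, *Electron. J. Probab.* 18 (2013).

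[15] G. Kossinets and D. J. Watts, Origins of homophily in an evolving social network, *Amer. J. Sociol.* 115 (2009).

[16] E. Lenglart, Relation de domination entre deux processus, *Ann. Inst. H. Poincaré B* 13 (1977).

[17] M. McPherson, L. Smith-Lovin and J. M. Cook, Birds of a feather: homophily in social networks, *Annu. Rev. Sociol.* 27 (2001).

[18] T. F. Móri, The maximum degree of the Barabási–Albert random tree, *Combin. Probab. Comput.* 14 (2005).

[19] M. Perez, R. Romero, J. Lijffijt and C. Laclau, How predicted links influence network evolution: disentangling choice and algorithmic feedback in dynamic graphs, arXiv:2603.03945.

[20] C. R. Shalizi and A. C. Thomas, Homophily and contagion are generically confounded in observational social network studies, *Sociol. Methods Res.* 40 (2011).

[21] H. Tian, B. Zhang and R. Jiang, A new preferential model with homophily for recommender systems, arXiv:2204.11819. Published, with X. Han, in *Statist. Sinica* 35 (2025), 399–419. Theorem numbers refer to the arXiv version.

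[22] B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Statist.* 36 (1965).

[23] P. Wan, T. Wang, R. A. Davis and S. I. Resnick, Fitting the linear preferential attachment model, *Electron. J. Stat.* 11 (2017).
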